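# A (2+ε)-Approximation Algorithm for the Capacitated Orienteering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the Capacitated Orienteering Problem consists of an undirected metric graph whose nodes carry profits and demands, two nodes $s,t$, a length bound and a capacity. One looks for a most profitable $s$–$t$ path that respects both bounds. Bock and Sanità showed that an $\alpha$-approximation for the uncapacitated problem yields a $(1+\alpha+\varepsilon)$-approximation, and obtained the ratio $3+\varepsilon$.

We give a deterministic polynomial-time $(2+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$. The earlier bound reaches this value only for $\alpha=1$. Our ratio holds for any fixed number of capacity constraints, and no constraint is violated. The main tool is a local search that controls the length of a tree and several node weights at once.

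*Keywords:* Orienteering, Knapsack constraints, Local search, Approximation algorithms

## 1. Introduction

Let $G=(V,E)$ be a complete undirected graph with metric lengths $d:E\to\mathbb N$, profits $\pi:V\to\mathbb N$ and two nodes $s,t$. The Orienteering Problem (OP) asks for an $s$–$t$ path of length at most a given bound $D$ whose nodes have maximum total profit. In the *Capacitated* Orienteering Problem (COP), the nodes also have demands $r:V\to\mathbb N$, and the total demand on the path may not exceed a capacity $C$. We write $m$-COP for the version with $m$ demand functions $r_1,\dots,r_m$ and capacities $C_1,\dots,C_m$, such as weight and volume.

COP serves as a subroutine in stochastic orienteering [18], in routing a capacitated fleet [7], and in the Traveling Thief Problem [12].

Earlier algorithms for COP in general metrics call an $\alpha$-approximation algorithm for OP. Gupta et al. [18] obtained the ratio $2\alpha$ in this way, and Bock and Sanità [7] improved it to $1+\alpha+\varepsilon$. With the $(2+\varepsilon)$-approximation for OP of Chekuri, Korula and Pál [9], this gives $3+\varepsilon$, the bound still used in [12]. To our knowledge, $1+\alpha+\varepsilon$ is the best guarantee to date.

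In this paper we give a $(2+\varepsilon)$-approximation algorithm for COP, and more generally for $m$-COP with fixed $m$. Since OP is APX-hard [6], no future improvement of $\alpha$ can make the bound of [7] match ours, unless P = NP. Our running time is polynomial for fixed $m$ and $\varepsilon$, with a large exponent.

If the capacity is moved into the objective by a Lagrange multiplier, one obtains solutions that have the right profit and demand only on average. They are hard to combine, because they may share nodes. We instead keep a single tree and measure the squared distance of its length, profit and demands from their targets. In each step we either add a small piece to the tree, or delete a small piece and regrow it with a prize-collecting algorithm. The key observation is that the optimal path can be distributed among the pieces so that each share is a collection of walks starting in the rest of the tree. No node is counted twice, and it follows that some step makes progress.

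As an application, we obtain a $2.55$-approximation algorithm for the Capacitated Team Orienteering Problem.

### 1.1. Related work

OP goes back to Golden et al. [16]. Blum et al. [6] gave the first constant ratio in general metrics, for a free end node. Bansal et al. [4] obtained the ratio 3 with both ends prescribed, and Chekuri et al. [9] obtained $2+\varepsilon$. A recent manuscript [19], which we know only through its citation in [2], announces a ratio below 2 for OP. We do not use it, and we do not obtain a ratio below 2 for COP. Aleman Espinosa and Swamy [1] add a knapsack constraint to a general class of routing problems, turning a ratio $\alpha$ into $(\alpha+2)(1+\varepsilon)$. The team version of COP is studied in [7,10].

Our route from trees to orienteering follows the work on the uncapacitated problem. Comparing a tree with an optimal path is due to Chaudhuri et al. [8], and guessing a skeleton of the optimum to Arora and Karakostas [3]. The idea of giving up a small piece of the tree to remove an error in its length comes from [9]. We also use the dynamic program of [6] and the path-splitting argument of [4]. Like [7], we avoid capacity violations by the feasibilization technique of Grandoni et al. [17].

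The new part is the local search of Section 3. For a single quota, the gap between Lagrangian solutions can be closed by interpolating between primal-dual runs [3,14,15], whereas we have to control several quantities together. Our subroutine is the prize-collecting algorithm of Dezfuli et al. [11], whose guarantee was first obtained by Post and Swamy [20]. The quadratic potential is in the spirit of Blackwell's approachability theorem [5].

## 2. A (2+ε)-approximation algorithm for general graphs

Let $n=|V|$. A subgraph $P$ has node set $V_P$, edge set $E_P$ and length $d(P)$. Functions on nodes are extended additively to sets, and $\pi(P)$ stands for $\pi(V_P)$. Distinct nodes may have distance zero. We may therefore assume $s\ne t$, by adding a copy of $s$ without profit or demand. For a vector $x$, we write $|x|$ for its $\ell_1$-norm and $\|x\|$ for its Euclidean norm. All accuracy parameters are rational.

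**Theorem 1.** *For all fixed $m\ge1$ and $\varepsilon>0$, there is a deterministic polynomial-time $(2+\varepsilon)$-approximation algorithm for $m$-COP in undirected metric graphs.*

We treat profits and demands alike, as coordinates of a weight vector $\omega(v)\in\mathbb N^q$. A path $P'$ *$\eta$-matches* a path $P$ if
$$|\omega_j(P')-\omega_j(P)|\le\eta\,\omega_j(P)\qquad\text{for every coordinate } j.$$
The *excess* of a $u$–$v$ path $P$ is $d(P)-d(u,v)$. The next theorem, proved in Sections 3 and 4, finds a match for every path while at most doubling its excess.

**Theorem 2.** *Fix $q\ge1$ and $\eta\in(0,1)$. Given an integer metric on $V$, weights $\omega:V\to\{0,\dots,W\}^q$ and nodes $u,v$, one can compute a list of $u$–$v$ paths with the following property, in time polynomial in the input size and $W$. Every $u$–$v$ path $P$ is $\eta$-matched by a path $P'$ in the list with*
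$$d(P')\le 2d(P)-d(u,v).$$

Throughout, to *guess* an object means to try all of its polynomially many values.

**Proof of Theorem 1.** If the single edge $st$ is infeasible, so is every path. Otherwise let $P^*$ be an optimal path. We may assume that its profit OPT is positive. Put $k=\lceil(m+2)(2+4/\varepsilon)\rceil$ and $\eta=1/(2k)$.

*The algorithm.* Guess the largest profit $\pi_{\max}$ on $P^*$. Guess also the set $X$ consisting of $s$, $t$ and the nodes of $P^*$ with profit above $\mathrm{OPT}/k$; it has at most $k+2$ elements. Let $C'_j=C_j-r_j(X)$. Delete all nodes with profit above $\pi_{\max}$, and all nodes $v\notin X$ with $r_j(v)>C'_j$ for some $j$. No node of $P^*$ is deleted. Define
$$\omega_0(v)=\Big\lfloor \frac{kn\,\pi(v)}{\pi_{\max}}\Big\rfloor,\qquad \omega_j(v)=\Big\lceil \frac{2kn\,r_j(v)}{C'_j}\Big\rceil\quad(1\le j\le m),$$
except that for $j\ge1$ we set $\omega_j(v)=0$ if $v\in X$ or $C'_j=0$. All weights are at most $2kn$.

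For every node $x$, apply Theorem 2 to the pairs $(s,x)$ and $(x,t)$. Extend each listed path to an $s$–$t$ path by the edge $xt$ or $sx$, shortcutting repeated nodes. Return the most profitable feasible path found.

*Creating slack in the capacities.* Distribute the nodes of $V_{P^*}\setminus X$ into $k$ groups, always adding the next node to a group of least profit. Each group then has profit at most $2\,\mathrm{OPT}/k$. For each $j$, shortcut a group of largest $r_j$-demand. The resulting path $P^\circ$ satisfies
$$d(P^\circ)\le D,\qquad \pi(P^\circ)\ge\Big(1-\frac{2m}k\Big)\mathrm{OPT},\qquad r_j(V_{P^\circ}\setminus X)\le\Big(1-\frac1k\Big)C'_j .$$
In particular, $\omega_j(P^\circ)\le 2kn(1-1/k)+n=2kn(1-\eta)$ for $j\ge1$.

*Length.* Split $P^\circ$ at a node $x$ into an $s$–$x$ path $P_1$ and an $x$–$t$ path $P_2$, each of profit at least $\pi(P^\circ)/2$. This is possible because $x$ belongs to both. Let $e_1,e_2$ be their excesses, and assume by symmetry that $e_1\le e_2$. Let $P'$ be the match for $P_1$ given by Theorem 2. Its extension has length at most
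$$d(P')+d(x,t)\le d(P_1)+e_1+d(P_2)-e_2\le D.$$

*Demand.* For $j\ge1$ we have $\omega_j(P')\le(1+\eta)(1-\eta)2kn\le 2kn$. Hence $r_j(V_{P'}\setminus X)\le C'_j$. If $C'_j=0$, this holds by the initial deletions. Since $s,t\in X$, the extension respects every capacity.

*Profit.* We have
$$\pi(P')\ge\frac{\pi_{\max}}{kn}(1-\eta)\,\omega_0(P_1)\ge(1-\eta)\Big(\pi(P_1)-\frac{\pi_{\max}}k\Big)\ge\Big(\frac12-\frac{m+2}k\Big)\mathrm{OPT}\ge\frac{\mathrm{OPT}}{2+\varepsilon}.\qquad\square$$

## 3. Trees with prescribed weights

### 3.1. Two tools

The only external result needed for Theorems 1 and 2 is the following.

**Theorem 3** (Dezfuli et al. [11, Theorem 3.1]). *Given a digraph with a root $\rho$, nonnegative arc costs $c$ and nonnegative node penalties $p$, one can compute in polynomial time an out-arborescence $F$ rooted at $\rho$ such that*
$$c(F)+p(V\setminus V_F)\le\sum_{P\in\mathcal P}c(P)+p\Big(V\setminus\bigcup_{P\in\mathcal P}V_P\Big)$$
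*for every collection $\mathcal P$ of walks starting at $\rho$.*

The algorithm is deterministic. We apply it to connected undirected graphs by bidirecting the edges. We can also force $F$ to contain a given node set $Z$, by adding a number $\Gamma>|V|\,c(E)+p(V)$ to the penalties on $Z$. Indeed, shortest paths from $\rho$ to the nodes of $Z$ make the right-hand side smaller than $\Gamma$, so $F$ cannot miss a node of $Z$. We thus obtain a tree $F$ containing $Z\cup\{\rho\}$ with
$$c(F)-p(V_F)\le\sum_{P\in\mathcal P}c(P)-p\Big(\bigcup_{P\in\mathcal P}V_P\Big)\tag{1}$$
for every collection $\mathcal P$ of walks from $\rho$ that together visit $Z$.

The second tool is a standard kind of tree partition (cf. [13]).

**Lemma 4.** *Let $T$ be a rooted tree with nonnegative node weights of total at most $k\tau$, where $k\ge1$ and $\tau>0$. In polynomial time one can find a set $U$ of at most $3k$ nodes, including the root, and a partition of $E_T$ into at most $6k$ subtrees, called pieces, such that:*

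1. *the top node of each piece is in $U$, and at most one other node of the piece is in $U$;*
2. *every node outside $U$ lies in exactly one piece;*
3. *the interior of each piece, meaning its set of nodes outside $U$, has weight at most $2\tau$.*

**Proof.** Process the nodes from the leaves upward. Mark $v$ if $v$ and the unmarked descendants that it reaches through unmarked nodes weigh more than $\tau$ in total. At most $k$ nodes are marked. Let $U$ consist of the root, the marked nodes and their pairwise lowest common ancestors. Then $|U|\le2k+1\le3k$. Each component of $T-U$ weighs at most $\tau$. It has one neighbor above it and, since $U$ is closed under lowest common ancestors, at most one below it.

Each component with a neighbor below it forms a piece together with its incident edges. So does each edge with both ends in $U$. This gives $|U|-1\le2k$ pieces.

For each $u\in U$, greedily group the remaining components hanging from $u$, so that every group weighs at most $2\tau$ and all but at most one weigh more than $\tau$. Each group forms a piece together with its edges to $u$. This gives at most $k+|U|\le4k$ further pieces. $\square$

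Deleting the edges and the interior of one piece leaves at most two components of $T$.

### 3.2. The local search

A *$\theta$-instance* consists of:

- an undirected graph $H$ with rational edge lengths $0\le d(e)\le\theta$;
- node vectors $w(v)\in\mathbb Q_{\ge0}^q$ with $|w(v)|\le\theta$;
- an $a$–$b$ path $K$ in $H$, with $a\ne b$ and $d(K)\le1$, such that every node of $H$ is on $K$ or adjacent to a node of $K$.

The path $K$ makes reconnection cheap:

$(*)$ *If a subgraph of $H$ contains $V_K$ and has two components, some edge of $H$ joins them.*

Indeed, if both components meet $V_K$, an edge of $K$ joins them. Otherwise one component contains $V_K$, and every node of the other has a neighbor in it.

**Lemma 5.** *Fix $q\ge1$ and $\delta\in(0,1)$. There are a constant $\theta_0>0$ and a polynomial-time algorithm with the following guarantee. The input is a $\theta$-instance with $\theta\le\theta_0$ and a vector $z$ with $|z|\le1$. If $H$ contains an $a$–$b$ path $P$ with*
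$$V_K\subseteq V_P,\qquad d(P)\le1,\qquad w(P)=z,$$
*then the algorithm returns a tree $T$ in $H$ and a set $S\subseteq V_T$ with*
$$V_K\subseteq V_T,\qquad d(T)\le1+\delta,\qquad\|w(S)-z\|\le\delta.$$

**Proof.** Put
$$\kappa=\frac{\delta^2}8,\qquad\tau=\frac{\kappa^2}{24q},\qquad\theta_0=\tau^2,$$
and note that $\kappa\ge192q\tau$. A *state* is a pair $(T,S)$, where $T$ is a tree containing $V_K$ and $S\subseteq V_T$. Its potential is
$$\Phi=\lambda^2+\|y\|^2,\qquad\text{where }\lambda=\max\{d(T)-1,0\}\text{ and }y=w(S)-z.$$

We start from $(K,\emptyset)$, which has $\Phi\le1$, and stop as soon as $\Phi\le\delta^2$. Assuming that $P$ exists and $\delta^2<\Phi\le1$, we show how to decrease $\Phi$ by at least $30\tau^2$ in polynomial time. If a step fails to do so, the algorithm gives up. The number of steps is thus bounded by a constant.

*The effect of a move.* Call the edges and nodes of $H$ its *elements*. Define three additive functions on sets of elements by
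$$f(e)=\lambda d(e),\quad f(v)=\langle y,w(v)\rangle,\qquad g(e)=d(e),\quad g(v)=|w(v)|,\qquad h=f+\kappa g.$$
Since $\Phi\le1$, every element satisfies $|f|\le g\le\theta$.

Suppose that we remove a set $R\subseteq E_T\cup S$ and add a set $A$ containing no node of $S\setminus R$. Suppose also that the resulting edges form a connected graph that contains $V_K$ and the new set $S$. Any spanning tree of this graph gives a new state. Let $\Delta_0$ be the length of the edges in $A$ minus that of the edges in $R$, and let $\Delta$ be the change of $w(S)$. The new potential $\Phi'$ is at most $(\lambda+\Delta_0)^2+\|y+\Delta\|^2$. Since $|\Delta_0|+|\Delta|\le g(A)+g(R)$, we get
$$\Phi'-\Phi\le2\big(f(A)-f(R)\big)+\big(g(A)+g(R)\big)^2.\tag{2}$$

Moreover, comparing the current state with $P$ gives
$$f(E_T\cup S)-f(E_P\cup V_P)=\lambda\big(d(T)-d(P)\big)+\|y\|^2\ge\Phi>8\kappa.\tag{3}$$

*Cutting the tree.* Root $T$ at $a$. Give each node $v$ the length of its parent edge as weight (zero for the root), plus $g(v)$ if $v\in S$. The total weight is $d(T)+|w(S)|\le3+\sqrt q\le4q$. Lemma 4 gives a set $U$ with $|U|\le12q/\tau$, and at most $24q/\tau$ pieces $Q_1,Q_2,\dots$ with interiors $I_1,I_2,\dots$. Note that $|U|\theta\le12q\tau\le\kappa$.

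Let $R_i=E_{Q_i}\cup(S\cap I_i)$. These sets partition $E_T\cup(S\setminus U)$. Hence
$$g(R_i)\le2\tau+\theta\le3\tau,\qquad\sum_if(R_i)\ge f(E_T\cup S)-\kappa.\tag{4}$$

*Regrowing a piece.* For each $i$, form $H_i$ from $H$ by identifying all nodes of $V_T\setminus I_i$ into a root $\rho$. Give each edge the cost $h(e)\ge0$, each node $v\neq\rho$ the penalty $\max\{-h(v),0\}$, and the root the penalty 0. Compute a tree $F_i$ as in (1), with $Z=V_K\cap I_i$. Let $A_i$ consist of the edges of $F_i$, viewed as edges of $H$, and the nodes $v\ne\rho$ of $F_i$ with $h(v)<0$. The left-hand side of (1) is then $h(A_i)$.

*Distributing $P$ among the pieces.* Direct $P$ from $a$ to $b$, and cut it into subpaths at all nodes that belong to $T$. We call these subpaths *ears*. Assign an ear to $i$ if its last node is in $I_i$, and to $1$ if its last node is in $U$. Let $B_i$ consist of the edges and inner nodes of the ears assigned to $i$, together with those of their last nodes that are not in $U$. The sets $B_i$ partition $E_P\cup(V_P\setminus U)$. Since $g(E_P\cup V_P)\le2$,
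$$\sum_ih(B_i)\le f(E_P\cup V_P)+3\kappa.\tag{5}$$

In $H_i$, an ear assigned to $i$ starts either at $\rho$ or at a node of $I_i$. In the second case it has a preceding ear, because $a\in U$, and that ear is also assigned to $i$. Therefore the maximal runs of consecutive ears assigned to $i$ are walks in $H_i$ that start at $\rho$. (Loops at $\rho$ can be dropped.) The nodes other than $\rho$ on these walks are exactly the nodes in $B_i$, and they include $V_K\cap I_i$. So (1) gives
$$h(A_i)\le h(B_i).$$

Together with (3), (4) and (5), this yields $\sum_i\big(h(A_i)-f(R_i)\big)\le-4\kappa$. The algorithm chooses the index $i$ with the smallest summand. For this index,
$$f(A_i)-f(R_i)+\kappa g(A_i)\le-\frac{\kappa\tau}{6q}\le-32\tau^2.\tag{6}$$

*Case 1: $g(A_i)\le\kappa$.* We replace $R_i$ by $A_i$. Deleting $E_{Q_i}$ and $I_i$ from $T$ leaves at most two components. The edges of $F_i$ connect every node of $F_i$ other than $\rho$ to one of them, and in particular every node of $V_K\cap I_i$. By $(*)$, at most one more edge restores connectivity. By (2), (4) and (6),
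$$\begin{aligned}\Phi'-\Phi&\le2\big(-32\tau^2-\kappa g(A_i)+\theta\big)+\big(g(A_i)+4\tau\big)^2\\&\le-62\tau^2-2\kappa g(A_i)+2g(A_i)^2+32\tau^2\;\le\;-30\tau^2.\end{aligned}$$

*Case 2: $g(A_i)>\kappa$.* We remove nothing and add a small part of $A'=A_i\setminus S$. Since $A_i\cap S\subseteq R_i$, inequalities (4) and (6) give
$$f(A')\le f(A_i)+3\tau\le6\tau-\kappa g(A_i)\le-\tfrac34\kappa g(A_i),$$
where the last step uses $6\tau\le\kappa^2/4$.

Apply Lemma 4 to $F_i$, rooted at $\rho$, with $k=g(A_i)/\tau$. Here a node $v$ weighs the length of its parent edge, plus $g(v)$ if $v\in A_i$. Assign each edge of $A'$ to its piece, and each node of $A'$ to the piece containing its parent edge. This splits $A'$ into at most $6g(A_i)/\tau$ sets, each of $g$-value at most $2\tau+2\theta\le3\tau$. One of them, say $A''$, satisfies
$$f(A'')\le-\frac{\kappa\tau}8\le-24\tau^2.$$

Add $A''$ to the state. If its piece contains $\rho$, then the union of $T$ with the edges of the piece is connected. Otherwise the piece is a subtree of $H$, and by $(*)$ at most one more edge is needed. By (2),
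$$\Phi'-\Phi\le2(-24\tau^2+\theta)+(4\tau)^2\le-30\tau^2.\qquad\square$$

## 4. From trees to paths

### 4.1. Removing the error in the length

Doubling the edges of $T$ off its $a$–$b$ path gives an $a$–$b$ walk. However, Theorem 2 leaves no room for the error $\delta$ in Lemma 5. The next lemma removes this error at the price of a little weight. Let $d_H$ denote the shortest-path distance in $H$.

**Lemma 6.** *Let $\sigma\in(0,1]$ and $\delta,\theta\le\sigma/480$. In a $\theta$-instance, let $T$ be a tree containing $V_K$ with $d(T)\le1+\delta$. Let $\mu$ be nonnegative weights on $V_T$ of total at most 2. In polynomial time one can find an $a$–$b$ walk in $H$ of length at most*
$$\max\{\,8/5+\delta,\ \ 2-2\delta-d_H(a,b)\,\}$$
*such that the nodes of $T$ that it misses have total weight at most $2\sigma$.*

**Proof.** Let $T_{ab}$ be the $a$–$b$ path in $T$. Any connected graph $T'\supseteq T_{ab}$ has an $a$–$b$ walk of length $2d(T')-d(T_{ab})$ through all its nodes. If $d(T)-d(T_{ab})\le3/5$, we take $T'=T$ and get length at most $8/5+\delta$.

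Otherwise, contract $T_{ab}$ to a root of weight zero and apply Lemma 4 with $\tau=\sigma$. This gives at most $12/\sigma$ pieces, of total length more than $3/5$. Consider a piece $Q$ with interior $I$, and let $K_Q$ be the set of edges of $K$ with both ends in $I$. Deleting $E_Q$ and $I$ from $T$ leaves a component $X_0\supseteq T_{ab}$, and possibly a second component $X_1$.

We claim that $X_1$, if present, can be joined to $X_0$ at cost at most $d(K_Q)/2+2\theta$. Choose a node $x$ of $X_1$ and a node $x'$ of $K$ equal or adjacent to it. Consider the two walks that go from $x$ to $x'$ and then follow $K$, one to $a$ and one to $b$. Both stay in $V_T$ and end in $X_0$. So each contains a subwalk from $X_1$ to $X_0$ with all inner nodes in $I$. Apart from their first and last edges, these two subwalks use disjoint subsets of $K_Q$. The shorter one proves the claim.

Deleting $Q$ and reconnecting therefore saves at least $d(Q)-d(K_Q)/2-2\theta$. The sets $K_Q$ are disjoint and $d(K)\le1$, so these savings sum to at least
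$$\frac35-\frac12-\frac{24\theta}\sigma\ge\frac1{20}.$$
Some piece thus saves at least $\sigma/240\ge2\delta$. It yields a connected graph $T'\supseteq T_{ab}$ with $d(T')\le1-\delta$. Only nodes in the interior of this piece are lost. $\square$

**Lemma 7.** *Fix $q\ge1$ and $\eta\in(0,1)$. Given an integer metric, weights $\omega:V\to\{0,\dots,W\}^q$ and nodes $a,b$, one can compute a list of $a$–$b$ paths with the following property, in time polynomial in the input size and $W$. Every $a$–$b$ path $P$ is $\eta$-matched by a path in the list of length at most*
$$\max\{\tfrac53d(P),\ 2d(P)-d(a,b)\}.$$

**Proof.** The case $a=b$ is trivial. Otherwise put $\sigma=\eta/(4q)$, $\delta=\sigma/480$ and $\theta=\min\{\theta_0,\delta\}$, with $\theta_0$ from Lemma 5. Each combination of the guesses below contributes at most one path to the list. We analyze the correct guesses for a path $P$ of length $\ell$.

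*Normalization.* If $\ell\ge1$, guess a power $L$ of $1+\delta$ with $\ell\le L\le(1+\delta)\ell$. If $\ell=0$, let $L=1/4$. Divide all lengths by $L$.

Guess $\Omega=\omega(P)$, and put $\bar\omega_j(v)=\omega_j(v)/(q\Omega_j)$. If $\Omega_j=0$, instead delete all nodes with $\omega_j(v)>0$ and put $\bar\omega_j=0$. Then $|\bar\omega(P)|\le1$. Call $v$ *heavy* if $|\bar\omega(v)|>\theta$. At most $1/\theta$ nodes of $P$ are heavy.

*The skeleton.* Define $Y\subseteq V_P$ as follows. It contains $a$, $b$ and the heavy nodes of $P$. For every positive multiple of $\theta$ below $\ell/L$, it also contains both ends of an edge of $P$ that covers the point at this distance from $a$ along $P$. Then $|Y|\le2+3/\theta$. Each subpath of $P$ between consecutive nodes of $Y$ has length at most $\theta$ or is a single edge. Guess $Y$ together with its order along $P$, and delete the heavy nodes outside $Y$.

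Let $H$ consist of the remaining nodes and all edges of length at most $\theta$ between them. If two consecutive nodes of $Y$ are at distance more than $\theta$, add the edge between them too, subdivided by dummy nodes into edges of length at most $\theta$. Let $K$ be the path that visits $Y$ in order along the direct, possibly subdivided, edges. We have $d(K)\le1$; guesses that violate this are discarded before $H$ is built, so $O(1/\theta)$ dummy nodes suffice. Finally, delete all nodes that are neither on $K$ nor adjacent to $K$.

Set $w=0$ on $V_K$ and $w=\bar\omega$ elsewhere. This is a $\theta$-instance. With its long edges subdivided, $P$ is a path in $H$ that contains $V_K$. Its weight $z=\bar\omega(P)-\bar\omega(Y)$ is determined by the guesses.

*The path.* Lemma 5 gives a pair $(T,S)$. Let $S'=Y\cup(S\setminus V_K)$. Then $\|\bar\omega(S')-\bar\omega(P)\|\le\delta$, and so $|\bar\omega(S')|\le1+q\delta\le2$. Apply Lemma 6 with $\mu=|\bar\omega|$ on $S'$ and $\mu=0$ elsewhere. Shortcut the resulting walk to an $a$–$b$ path $P'$ in the metric whose nodes are exactly the visited nodes of $S'$.

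In each coordinate, $\bar\omega(P')$ differs from $\bar\omega(P)$ by at most $\delta+2\sigma\le\eta/q$. Hence $P'$ $\eta$-matches $P$.

Distances in $H$ between original nodes are at least their metric distances. In the original units we therefore have
$$d(P')\le\max\{(8/5+\delta)L,\ 2(1-\delta)L-d(a,b)\}.$$
For $\ell\ge1$, the claimed bound follows from $(8/5+\delta)(1+\delta)\le5/3$ and $(1-\delta)L\le\ell$. For $\ell=0$, we get $d(P')<1$, and so $d(P')=0$. $\square$

### 4.2. Doubling the excess

Lemma 7 already gives the bound of Theorem 2 when $d(P)\ge3d(a,b)$. The general case follows from the decomposition of Blum et al. [6], with weight vectors in place of profits.

**Proof of Theorem 2.** Let $\phi(x)=d(u,x)$. Order the nodes as $x_1=u,x_2,\dots,x_n$ by nondecreasing $\phi$. For every interval $J$ of this order and all $a,b\in J$, apply Lemma 7 to the metric on $J$.

Call a path starting at $u$ *layered* if it is a concatenation of listed paths for pairwise disjoint intervals, taken in increasing order and joined by single edges. A dynamic program computes a shortest layered path for each combination of last interval, last node and total weight vector. It does so by appending one listed path at a time. There are at most $(nW+1)^q$ weight vectors, so this takes polynomial time. We output all stored paths that end at $v$. Matching depends only on the weight vector, so it suffices to show that a suitable layered path exists.

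Let $P$ be a $u$–$v$ path. Call an edge of $P$ *separating* if all nodes before it on $P$ precede, in our order, all nodes after it. Deleting the separating edges leaves subpaths $P_1,P_2,\dots$ that lie in disjoint intervals, in increasing order. Let $P_i$ run from $a_i$ to $b_i$, and put $\Delta_i=\phi(b_i)-\phi(a_i)$. By the triangle inequality, $\Delta_i\le d(a_i,b_i)$.

We claim that also $\Delta_i\le d(P_i)/3$. Assume $\Delta_i>0$, and consider any prefix $\{x_1,\dots,x_j\}$ that contains $a_i$ but not $b_i$. The path $P_i$ crosses the corresponding cut an odd number of times. If it crossed only once, the crossing edge would be separating. So it crosses at least three times. The length of any edge is at least the sum of $\phi(x_{j+1})-\phi(x_j)$ over the prefix cuts that it crosses. Summing over the edges of $P_i$ proves the claim.

By these two bounds, Lemma 7 provides an $\eta$-match for $P_i$ inside its interval, of length at most $2d(P_i)-\Delta_i$. A separating edge $b_ia_{i+1}$ likewise has length at most $2d(b_i,a_{i+1})-\big(\phi(a_{i+1})-\phi(b_i)\big)$.

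Join the matches by the separating edges. The result is a layered path, and it $\eta$-matches $P$ because the intervals are disjoint. The $\phi$-terms telescope, so its length is at most
$$2d(P)-\phi(v)=2d(P)-d(u,v).\qquad\square$$

## 5. Application to Capacitated Team Orienteering

In the Capacitated Team Orienteering Problem (CTOP), we choose $M$ feasible $s$–$t$ paths, where $M$ is part of the input. The profit of each visited node is collected once. The standard greedy algorithm for maximum coverage transfers our result to this problem.

**Corollary 8.** *CTOP in undirected metric graphs, with identical vehicles and any fixed number of capacity constraints per vehicle, has a deterministic polynomial-time $2.55$-approximation algorithm.*

**Proof.** We may assume $M\le n$. Run the algorithm of Theorem 1, with ratio $\beta=2+\varepsilon$, for $M$ rounds. After each round, set the profits of the visited nodes to zero.

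If the profit collected so far is $\Pi$, one of the optimal paths has remaining profit at least $(\mathrm{OPT}-\Pi)/M$. The next round therefore gains at least $(\mathrm{OPT}-\Pi)/(\beta M)$. After $M$ rounds,
$$\Pi\ge\Big(1-\big(1-\tfrac1{\beta M}\big)^M\Big)\mathrm{OPT}\ge(1-e^{-1/\beta})\,\mathrm{OPT}.$$
Shortcutting makes the paths disjoint apart from $s$ and $t$. Since $1/(1-e^{-1/2})<2.542$, a sufficiently small $\varepsilon$ gives the claim. $\square$

With $\beta=3+\varepsilon$, the same argument gives a ratio of about $3.53$.

## References

[1] D. Aleman Espinosa, C. Swamy, Approximation algorithms for correlated knapsack orienteering, arXiv:2408.16566, 2024.

[2] M. Alimi, Prize-collecting TSP below 3/2, arXiv:2612.37730, 2026.

[3] S. Arora, G. Karakostas, A 2+ε approximation algorithm for the k-MST problem, Math. Program. 107 (2006).

[4] N. Bansal, A. Blum, S. Chawla, A. Meyerson, Approximation algorithms for deadline-TSP and vehicle routing with time-windows, in: STOC, 2004.

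[5] D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956).

[6] A. Blum, S. Chawla, D.R. Karger, T. Lane, A. Meyerson, M. Minkoff, Approximation algorithms for orienteering and discounted-reward TSP, SIAM J. Comput. 37 (2007).

[7] A. Bock, L. Sanità, The Capacitated Orienteering Problem, Discrete Appl. Math. 195 (2015) 31–42.

[8] K. Chaudhuri, B. Godfrey, S. Rao, K. Talwar, Paths, trees, and minimum latency tours, in: FOCS, 2003.

[9] C. Chekuri, N. Korula, M. Pál, Improved algorithms for orienteering and related problems, ACM Trans. Algorithms 8 (2012).

[10] G. D'Angelo, M. D'Emidio, E. Delfaraz, G. Di Stefano, Improved algorithms for the Capacitated Team Orienteering Problem, in: ATMOS, 2024.

[11] S. Dezfuli, Z. Friggstad, I. Post, C. Swamy, Combinatorial algorithms for rooted prize-collecting walks and applications to orienteering and minimum-latency problems, in: IPCO, 2022; arXiv:2111.07414.

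[12] J. Eube, K. Luo, H. Röglin, S. Sturm, Approximation algorithms for the Traveling Thief Problem, arXiv:2607.05164, 2026.

[13] G.N. Frederickson, Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees, SIAM J. Comput. 26 (1997).

[14] N. Garg, Saving an epsilon: a 2-approximation for the k-MST problem in graphs, in: STOC, 2005.

[15] I. Gholami, M.T. Hajiaghayi, P. Jabbarzade, M. Mahdavi, C. Yun, A 1.94281-approximation for k-MST, arXiv:2612.22839, 2026.

[16] B.L. Golden, L. Levy, R. Vohra, The orienteering problem, Naval Res. Logist. 34 (1987).

[17] F. Grandoni, R. Ravi, M. Singh, R. Zenklusen, New approaches to multi-objective optimization, Math. Program. 146 (2014).

[18] A. Gupta, R. Krishnaswamy, V. Nagarajan, R. Ravi, Approximation algorithms for stochastic orienteering, in: SODA, 2012.

[19] Breaking the factor 2 for orienteering via an LMP approximation for prize-collecting TSP, manuscript, 2026, as cited in [2].

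[20] I. Post, C. Swamy, Linear-programming based approximation algorithms for multi-vehicle minimum latency problems, in: SODA, 2015.
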